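# Convergence of the Physics-Informed Stochastic Configuration Machine: An Oracle Inequality and Exact Rates for Nonlinear Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Physics-Informed Stochastic Configuration Machine (PI-SCM) solves nonlinear differential equations by adding random hidden nodes one at a time. Its existing convergence theorem shows that suitable nodes drive the residual to zero on a fixed finite collocation set. We prove that a fixed number of random candidates per step gives almost sure convergence to the solutions of the differential equation itself. The loss may be nonconvex, and no full row rank condition is imposed. For well-posed problems we establish an oracle inequality whose leading constant is arbitrarily close to one, and which remains valid with polynomially many collocation points. For the sine activation the inequality is sharp: $L$ steps of localized construction are as accurate as the best polynomial of degree $(\frac12+o(1))\log L/\log\log L$. When the best polynomial loss follows a power law, this determines the rate together with its constant. We verify the assumptions for Van der Pol, Helmholtz, truncated Bratu, and Allen–Cahn problems.

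## 1 Introduction

Physics-informed neural networks approximate the solution of a differential equation by minimizing its residual (Raissi et al., 2019). Stochastic configuration networks avoid backpropagation by sampling hidden nodes, screening them with a supervisory inequality, and fitting only output weights (Wang and Li, 2017). The PI-SCM of Song et al. (2026) combines these ideas through one linearized least-squares solve per candidate. Their Theorem 1 states that some node contracts the collocation residual at every step.

That theorem leaves three questions open. First, its rank assumption and its constants are tied to one finite collocation set, so it does not control the distance to the solution. Second, it asserts that a good node exists, whereas the algorithm sees only a few random candidates. Third, it assumes that the states stay bounded.

Other analyses do not settle these questions. Greedy training has convergence rates for convex energies (Siegel et al., 2023), but the guarantee for its randomized version uses a number of candidates that grows polynomially with the width (Xu and Xu, 2024). Methods with one random direction per step have rates for quadratic losses (Griebel and Oswald, 2018; Berthier et al., 2020). For nonconvex semilinear residuals, Sirignano et al. (2026) prove convergence of gradient training as the width and training time tend to infinity, without a rate. Appendix A discusses further work and the origins of our tools.

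We analyze the random construction directly in function space, with the step rules specified in Section 3.1. The paper makes three contributions:

1. **Convergence to the solution.** Any fixed number of candidates per step gives almost sure convergence. Full row rank is replaced by the absence of spurious stationary points and a compactness condition (Theorem 1). In our examples, boundedness of the states is proved.

2. **An oracle inequality at finite width.** Despite nonconvexity, the network competes with every sufficiently regular comparison function, up to a factor $1+\delta$ in the true loss (Theorem 2). The same holds for training on finite collocation sets (Theorem 3).

3. **Exact rates.** For the sine activation we prove matching upper and lower bounds (Theorem 4). They show that geometric contraction of the true loss by localized steps is impossible unless the solution is entire. Global correction instead achieves a best-approximation bound in the span of the nodes (Theorem 5).

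## 2 Preliminaries and Problem Statement

### 2.1 Network Architecture

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $X_0$ a separable real Hilbert space of scalar functions, and $X=X_0^m$. A node $h$ is a function $g(w\cdot x+b)$ rescaled so that $\|h\|=1$. Rescaling does not affect a least-squares step. The parameters $(w,b)$ are drawn from a fixed law $\nu$. A network has the form $u_L=\sum_{k\le L}\beta_kh_k$ with $\beta_k\in\mathbb R^m$.

For $\varphi\in X$, define
$$\varphi[h]=(\langle\varphi_i,h\rangle)_{i\le m},\qquad G(\varphi)^2=\int|\varphi[h]|^2\,d\nu=\langle\Sigma\varphi,\varphi\rangle .$$
We assume throughout that the nodes span densely, meaning that the covariance operator $\Sigma$ is injective. For $0<t\le1$, put
$$\|v\|_t=\sup\{\langle\varphi,v\rangle:\ \|\varphi\|^2+t^{-2}G(\varphi)^2\le1\}=t\,\|(\Sigma+t^2)^{-1/2}v\|. \tag{1}$$
This is a Hilbert norm. By the spectral theorem, $\|v\|_t\le\|v\|$ and $\|v\|_t\to0$ as $t\to0$. Its decay measures the regularity of $v$ relative to the nodes. We use the same notation on $X_0$ and set $\rho(t)=\operatorname{ess\,sup}_\nu\|h\|_t$.

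### 2.2 Problem Statement

Collect the equation, the boundary or initial conditions, and any observations into a residual map $R:X\to Y$, where $Y$ is a Hilbert space. With $J=R'$, write
$$\mathcal E(u)=\|R(u)\|^2,\qquad \psi(u)=J(u)^*R(u),\qquad M(u,h)\beta=J(u)(\beta h).$$
The forward problem is to find $u$ with $R(u)=0$. Song et al. treat finite-dimensional $Y$, where $M$ is their design matrix and $\mathcal E(u_L)$ is their $\mathcal E_L^2$.

Positive constants $C,c$ may depend on the problem, the algorithm parameters, and $\delta$. They never depend on $L$, $t$, a comparison function $z$, a degree $k$, or a collocation set.

## 3 Convergence of PI-SCM

### 3.1 Construction and Correction

A *least-squares direction* $s$ at $u$ is the minimum-norm minimizer of $\|R(u)+J(u)s\|$ over a finite-dimensional subspace. *Backtracking from* $\alpha_0\in(0,1]$ selects the first $\alpha\in\{\alpha_0,\alpha_0/2,\dots\}$ satisfying the Armijo condition
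$$\mathcal E(u)-\mathcal E(u+\alpha s)\ge\tfrac\alpha2\|J(u)s\|^2. \tag{2}$$

Fix $T\ge1$, set $u_0=0$, and start $r$ at the beginning of the list $1-10^{-j}$, $j\ge1$. Round $n$ of **PI-SC-I** has three steps.

1. Draw independent candidates $h_{n,1},\dots,h_{n,T}$ from $\nu$.
2. For each candidate $h$, backtrack along $s=-(M(u_{n-1},h)^\dagger R(u_{n-1}))h$. Let $h_n$ be the first candidate attaining the smallest loss.
3. Keep its weight if this loss is below $(r+\frac{1-r}{n+1})\mathcal E(u_{n-1})$. Otherwise give $h_n$ weight zero and advance $r$.

Every $L_g$ rounds, **PI-SC-II** also corrects the last $W$ weights. We allow any correction, computed from the history, that lowers the loss by at least $a_0|\Delta\beta|^2$, where $a_0>0$ is fixed. The zero correction is always allowed. Every $L_g$ rounds, **PI-SC-III** instead backtracks from $1$ along the least-squares direction in $V_n=(\operatorname{span}\{h_1,\dots,h_n\})^m$.

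**Remark 1.** The linearized weights and the supervisory test are those of Song et al. If $\alpha_0$ is small enough, no halving occurs, and the damping is fixed as in their theorem. Our specification differs from their implementation in the sufficient-decrease tests, the infinite list for $r$, and the counting of rejected rounds as nodes. We also fix $\nu$, which may mix several scales, whereas they search the scales in order.

### 3.2 Universal Approximation Property

The proofs of all theorems in this section are in Appendix B.

**Assumption 1.** All states, before and after corrections, lie in a closed bounded set $K\subset X$. The maps $R$ and $J$ are bounded and Lipschitz within some distance $\delta_0>0$ of $K$. Moreover, $\sup_{u\in K}\|M(u,h)^\dagger\|\le D$ for $\nu$-almost every $h$.

**Assumption 2.** (a) If $u\in K$ and $\psi(u)=0$, then $R(u)=0$. (b) If $v_j\in K$, $v_j\rightharpoonup v$, and $\langle\psi(v_j),v_j-v\rangle\to0$, then $v_j\to v$.

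Part (a) cannot be dropped, since the algorithm never leaves a stationary point. Part (b) is condition (S) of Browder (1968).

**Theorem 1.** *Under Assumptions 1 and 2, for every $T\ge1$, PI-SC-I and PI-SC-II satisfy*
$$\mathcal E(u_L)\downarrow0\quad\text{and}\quad\operatorname{dist}(u_L,R^{-1}(0))\to0\qquad\text{almost surely}.$$

**Remark 2.** The setting of Song et al. is a special case. Take $\nu$ uniform on their reference nodes, and let $X_0$ be spanned by the collocation features of those nodes. Their boundedness, smoothness, and constant rank conditions give Assumption 1, as their Lemma 1 shows. Assumption 2(b) is automatic in finite dimension. Full row rank gives $G(\psi(u))^2\ge c\,\mathcal E(u)$. This implies 2(a) and, by (7) below, geometric decay of $\mathbb E\,\mathcal E(u_L)$.

### 3.3 Oracle Inequality

For quantitative bounds we require well-posedness.

**Assumption 3.** The set $K$ is $\{u:\mathcal E(u)\le\mathcal E(0)+1\}$. The equation has a unique solution $u^*$, and $\|J(u)v\|\ge c\|v\|$ for all $u\in K$ and $v\in X$.

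**Theorem 2.** *Under Assumptions 1–3, $\|u-u^*\|^2\le C\mathcal E(u)$ on $K$. For every $\delta>0$, PI-SC-I and PI-SC-II satisfy*
$$\mathbb E\big(\mathcal E(u_L)-(1+\delta)\mathcal E(z)\big)_+\le C\big(\|z\|_t^2+\rho(t)^2+(t^2L)^{-c}\big) \tag{3}$$
*for all $z\in X$, $t\in(0,1]$, and $L\ge1$.*

**Remark 3.** Suppose $\nu$ is uniform on a cube and $h$ is Lipschitz in $(w,b)$. Averaging over a parameter cube of side $\tau$ gives $\rho(t)\le C(\tau+t\tau^{-(d+1)/2})$, and hence $\rho(t)\le Ct^{2/(d+3)}$. If $u^*$ is a limit of networks with bounded $\sum|\beta_k|$, then $\|u^*\|_t\le C\rho(t)$. Taking $z=u^*$ and $t=L^{-1/4}$ yields $\mathbb E\|u_L-u^*\|^2\le CL^{-c}$.

We next allow the algorithm to evaluate the loss only at collocation points.

**Assumption 4.** On networks, $R(u)$ has finitely many components $F_i(x,\mathcal D^{(q)}u(x))\in L^2(\sigma_i)$. Here $\mathcal D^{(q)}u$ lists the derivatives up to order $q$, and each $\sigma_i$ is a probability measure on $\overline\Omega$. For some $p\ge0$ and all $B\ge1$, the suprema and Lipschitz constants of $F_i(x,y)$ and $\partial_yF_i(x,y)$ on $\overline\Omega\times\{|y|\le B\}$ are at most $CB^p$. The functions $\mathcal D^{(q)}h$ are uniformly bounded and uniformly Lipschitz.

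**Theorem 3.** *Suppose Assumptions 1–4 hold. Run PI-SC-I or PI-SC-II with each $\sigma_i$ replaced by an empirical measure within Wasserstein-1 distance $L^{-2p-3}$. For $L\ge L_0$, we have $u_L\in K$, and (3) holds for the true loss $\mathcal E$. Neither $L_0$ nor the constants depend on the collocation points.*

Thus a number of collocation points polynomial in $L$ suffices.

### 3.4 Exact Rate and the Effect of Global Correction

Song et al. use the sine activation by default. Let $\Pi_k$ be the minimum of $\mathcal E$ over polynomials of degree at most $k$, and put $\ell(L)=\log L/\log\log L$.

**Theorem 4.** *Suppose Assumptions 1–3 hold, $g=\sin$, and $\nu$ has a bounded density with bounded support. Suppose that restrictions of smooth functions on $\mathbb R^d$ belong to $X_0$ and satisfy $c\|v\|_{L^2(\Omega)}\le\|v\|\le C\|v\|_{C^q(\overline\Omega)}$. For every $\delta\in(0,\frac12)$, PI-SC-I and PI-SC-II almost surely satisfy, for all large $L$,*
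$$\Pi_{\lceil(1/2+\delta)\ell(L)\rceil}-L^{-c}\ \le\ \mathcal E(u_L)\ \le\ (1+\delta)\,\Pi_{\lfloor(1/2-\delta)\ell(L)\rfloor}+L^{-c}. \tag{4}$$
*In particular, if $\Pi_k\sim C_*k^{-\lambda}$ with $C_*,\lambda>0$, then almost surely*
$$\mathcal E(u_L)\sim C_*\left(\frac{2\log\log L}{\log L}\right)^{\lambda}. \tag{5}$$
*The lower bound in (4) holds for every sequence of candidates in the support of $\nu$. If any such sequence gives $\mathcal E(u_L)=O(L^{-\epsilon})$ for some $\epsilon>0$, then $u^*$ is the restriction of an entire function.*

The asymptotic (5) is independent of the number of candidates, the sampling range, the damping, and the window size. For PI-SC-II, the lower bound relies on the safeguard $a_0>0$. Global correction has no such safeguard and is limited only by the span of the nodes.

**Theorem 5.** *Under Assumptions 1–3, PI-SC-III almost surely satisfies $u_L\to u^*$ and, for all large $L$,*
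$$\|u_L-u^*\|\le C\operatorname{dist}(u^*,V_{\lfloor L/2\rfloor})+e^{-cL}.$$

## 4 Benchmark Problems

Appendix C verifies Assumptions 1–3 for the following unsupervised problems, adapted from the benchmarks of Song et al.

- The Van der Pol oscillator with a fixed input.
- The two-dimensional Helmholtz and Bratu equations, with $L^2$ interior and boundary losses. The Bratu nonlinearity is truncated outside the range of the solution.
- The Allen–Cahn equation in up to three space dimensions, with Dirichlet and initial data measured in the trace norm.

For sine nodes, Theorems 1, 2, 4, and 5 apply to all of them, and Theorem 3 applies to the first two items.

The Bratu solution on the square is not $C^2$ at a corner, because the boundary condition would force $\Delta u=0$ there while the equation gives $\Delta u=-1$. By Theorem 4, no choice of sine nodes from a bounded range makes PI-SC-I reduce this loss at any algebraic rate. Hence the fixed contraction factor in the theorem of Song et al. does not extend to the continuous loss.

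## 5 Conclusion

This paper extended the convergence theory of PI-SCM from well-chosen nodes and finite residual vectors to random nodes and solutions of nonlinear differential equations. The oracle inequality holds at finite width and with finite collocation, and it gives the exact rate of localized sine construction.

The exponent $c$ in (3) has not been optimized. The ordered scale search, the window correction without a safeguard, and finite-collocation bounds for global correction remain open.

# APPENDIX

## A Extended Background and Related Work

**Greedy and Random Subspace Methods.** Bounding the error by the current correlation times the accumulated coefficients is the idea of Jones (1987). DeVore and Temlyakov (1996) made it quantitative, and the last step of Lemma 3 adapts their recursion. Those arguments use a nearly maximal correlation over the whole dictionary. We replace this requirement by separating the selected increments into conditional means and fluctuations.

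The covariance operator $\Sigma$ also appears in Griebel and Oswald (2018), whose algorithm shrinks the old weights, and in Berthier et al. (2020), who show that the regularity of both the target and the features matters. For their quadratic problems, those papers give explicit exponents that (3) does not recover.

**Physics-Informed Training.** Sirignano et al. (2026) and Riedl et al. (2026) analyze first- and second-order training through infinite-width limits. These algorithms also train hidden weights, so their results and ours do not imply each other. Yang and Wang (2026) obtain finite-horizon bounds for randomized enrichment on linear problems, conditional on candidate coverage and empirical consistency.

**Smooth Features.** Ma and Belkin (2017) showed that gradient descent with a Gaussian kernel reaches only polylogarithmically many eigenfunctions. Theorem 4 is a sharp counterpart for a nonlinear selection algorithm. Recovering polynomials from expansions in the hidden weights is a standard device (Mhaskar, 1996; Yehudai and Shamir, 2019). Approximation from the full span of random features, which enters Theorem 5, is studied by Ming and Yu (2026).

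## B Proofs of the Convergence Theorems

Let $\mathcal F_n$ be generated by the candidates of rounds $1,\dots,n$. For PI-SC-I and PI-SC-II, let $\chi_n$ be the change of the whole weight vector in round $n$, with $\chi_n=0$ for rounds not performed. It is supported on the last $W$ nodes, where $W=1$ for PI-SC-I.

### B.1 Auxiliary Lemmas

**Lemma 1.** *Under Assumption 1, PI-SC-I and PI-SC-II admit adapted variables $\Phi_n$ and a constant $a>0$ such that, for $n\le L$,*
$$\begin{gathered}\mathcal E(u_n)\le\Phi_n\le2\mathcal E(u_n)+C/L,\\ \Phi_{n-1}-\Phi_n\ge a\big(|\chi_n|^2+|\psi(u_{n-1})[h_{n,1}]|^2\big).\end{gathered} \tag{7}$$

The term $C/L$ is needed only for Theorem 3.

*Proof.* Let $s$ be a least-squares direction at $u\in K$ with $\|s\|\le C\|Js\|$, where $J=J(u)$. The normal equations give $\langle R(u),Js\rangle=-\|Js\|^2$, so $\|Js\|\le\|R(u)\|$. If $\alpha\le1$ and $\alpha\|s\|\le\delta_0/2$, the Taylor remainder of $R$ is at most $C\alpha^2\|s\|^2$. Therefore
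$$\mathcal E(u)-\mathcal E(u+\alpha s)\ge\big(2\alpha-\alpha^2-C\alpha^2\|R(u)\|\big)\|Js\|^2. \tag{6}$$
There is thus a uniform $\bar\alpha>0$ such that the decrease is at least $\alpha\|Js\|^2$ for $\alpha\le\bar\alpha$. Backtracking stops at some $\alpha\ge\min(\alpha_0,\bar\alpha/2)$.

For a candidate direction $s=\beta h$, we have $\beta=M^\dagger M\beta$ and $\psi(u)[h]=M^*R(u)=-M^*M\beta$. Hence $|\beta|\le D\|Js\|$ and $|\psi(u)[h]|\le C\|Js\|$. Every candidate therefore lowers the loss by at least $c(|\alpha\beta|^2+|\psi(u)[h]|^2)$.

Let $\theta_n$ be the value of $1-r$ after round $n$, and set $\Phi_n=(1+2\theta_n)\mathcal E(u_n)$. An accepted candidate lowers the loss at least as much as the first candidate. After a rejection, the first candidate's decrease is at most $\theta_{n-1}\mathcal E(u_{n-1})$, while advancing $r$ lowers $\Phi$ by $1.8\,\theta_{n-1}\mathcal E(u_{n-1})$. A window correction lowers $\Phi$ by at least a further $a_0|\Delta\beta|^2$. This proves (7). ∎

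The $k$-th weight is always bounded by $\omega_k=\sum_{j=k}^{k+W-1}|\chi_j|$. Summing (7) gives the pathwise bound
$$\sum_k\omega_k^2\le W^2\Phi_0/a\le C. \tag{8}$$

The next lemma replaces convexity. Define
$$\Psi_z(u)=G(\psi(u))+|\langle\psi(u),u-z\rangle|.$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) For fixed $z$, every sequence in $K$ along which $\Psi_z\to0$ has a subsequence converging to a solution. Consequently, for each $\varepsilon>0$ there is $\Lambda$ such that $\mathcal E\le\Lambda\Psi_z$ on $K\cap\{\mathcal E>\varepsilon\}$.*

*(b) Under Assumption 3, $\|u-u^*\|^2\le C\mathcal E(u)$ on $K$. For each $\delta>0$ there are $\varepsilon_0\in(0,1]$ and $\Lambda$ such that $\mathcal E(u)\le\Lambda\Psi_z(u)$ whenever $\mathcal E(z)\le\varepsilon_0$, $u\in K$, and $\mathcal E(u)>(1+\delta)\mathcal E(z)$.*

*Proof.* (a) Suppose $\Psi_z(v_j)\to0$. The vectors $\psi(v_j)$ are bounded and $\Sigma^{1/2}\psi(v_j)\to0$. Since $\Sigma^{1/2}$ has dense range, $\psi(v_j)\rightharpoonup0$. Pass to a subsequence with $v_j\rightharpoonup v$. Then
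$$\langle\psi(v_j),v_j-v\rangle=\langle\psi(v_j),v_j-z\rangle+\langle\psi(v_j),z-v\rangle\to0.$$
Assumption 2(b) gives $v_j\to v\in K$. Thus $\psi(v)=0$, and $R(v)=0$ by 2(a). It follows that $\Psi_z$ has a positive lower bound on $K\cap\{\mathcal E>\varepsilon\}$, where $\mathcal E$ is bounded.

(b) On $K$ we have $\Psi_0\le C\sqrt{\mathcal E}$. By (a) and uniqueness, $\mathcal E(u)\to0$ forces $u\to u^*$. Near $u^*$, Taylor's formula gives $\|R(u)\|\ge c\|u-u^*\|$. Since $K$ is bounded, the first claim follows.

If $\mathcal E(u)>(1+\delta)\mathcal E(z)$, then $z\in K$ and $\|u-z\|^2\le C\mathcal E(u)$. For small $\mathcal E(u)$, this yields
$$\begin{aligned}\langle\psi(u),u-z\rangle&\ge\langle R(u),R(u)-R(z)\rangle-C\mathcal E(u)^{3/2}\\&\ge\big(1-(1+\delta)^{-1/2}-C\sqrt{\mathcal E(u)}\big)\mathcal E(u).\end{aligned}$$
This settles the case $\mathcal E(u)\le\varepsilon_1$ for some $\varepsilon_1=\varepsilon_1(\delta)>0$. If $\mathcal E(u)>\varepsilon_1$, part (a) gives
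$$\Psi_z(u)\ge\Psi_{u^*}(u)-C\|z-u^*\|\ge c-C\sqrt{\varepsilon_0}.$$
Choosing $\varepsilon_0$ small completes the proof. ∎

**Lemma 3.** *Suppose Assumption 1 and (7) hold. Let $z\in K$ and $\varepsilon\ge0$ be such that $\mathcal E\le\Lambda\Psi_z$ on $K\cap\{\mathcal E>\varepsilon\}$. Put*
$$A_n=\{\mathcal E(u_j)>\varepsilon\text{ for all }j\le n\},\qquad \zeta^2=\|z\|_t^2+\mathbb E\sum_k\omega_k^2\|h_k\|_t^2 .$$
*Then*
$$\mathbb E[\mathcal E(u_L)1_{A_L}]\le C\big(\zeta^2+(t^2L)^{-c}\big).$$
*The constants depend on $z$ and $\varepsilon$ only through $\Lambda$.*

*Proof.* **Step 1: stopping.** Set $e_n=\mathbb E[\Phi_n1_{A_n}]$ and $\Delta_n=e_{n-1}-e_n$. The events $A_n$ decrease, and $h_{n,1}$ is independent of $\mathcal F_{n-1}$. Hence (7) gives
$$\mathbb E\big[1_{A_{n-1}}\big(|\chi_n|^2+G(\psi(u_{n-1}))^2\big)\big]\le\Delta_n/a. \tag{9}$$
Fix $n\le L$. For $k<n$, let $\beta_k$ be the $k$-th block of $\sum_{j<n}1_{A_{j-1}}\chi_j$. On $A_{n-1}$ we have $u_{n-1}=\sum_{k<n}\beta_kh_k$. Each $\beta_kh_k$ is $\mathcal F_{k+W-1}$-measurable, and $|\beta_k|\le\omega_k$.

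**Step 2: conditional means.** Define
$$\bar u_k=\mathbb E[\beta_kh_k\mid\mathcal F_{k-1}],\qquad\kappa_k=\big(\mathbb E[|\beta_k|^2\mid\mathcal F_{k-1}]\big)^{1/2}.$$
Whichever candidate is selected, $|\varphi[h_k]|^2\le\sum_{i\le T}|\varphi[h_{k,i}]|^2$. For deterministic $\varphi$, the conditional Cauchy–Schwarz inequality therefore gives
$$|\langle\varphi,\bar u_k\rangle|\le\sqrt T\,\kappa_k\,G(\varphi). \tag{10}$$
By separability, (10) holds almost surely for all $\varphi$ simultaneously, so it may be applied to a random $\varphi$. Each round changes at most $W$ weights. Minkowski's inequality and (9) thus yield
$$\Big(\mathbb E\Big(\sum_{k<n}\kappa_k\Big)^2\Big)^{1/2}\le\sum_{k<n}\big(\mathbb E|\beta_k|^2\big)^{1/2}\le C\sum_{j<n}\sqrt{\Delta_j}.$$

**Step 3: fluctuations.** Let $\Xi=\sum_{k<n}(\beta_kh_k-\bar u_k)$. Within each residue class of $k$ modulo $W$, the summands are martingale differences. Since $\|\cdot\|_t$ is a Hilbert norm,
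$$\mathbb E\|\Xi\|_t^2\le W\sum_{k<n}\mathbb E\big[|\beta_k|^2\|h_k\|_t^2\big].$$
Consequently $\mathbb E\|\Xi-z\|_t^2\le C\zeta^2$. Also $\zeta\le C$ by (8).

**Step 4: recursion.** On $A_{n-1}$, insert $u_{n-1}-z=\sum_{k<n}\bar u_k+(\Xi-z)$ into $\mathcal E\le\Lambda\Psi_z$. Abbreviate $\mathcal E=\mathcal E(u_{n-1})$ and $G=G(\psi(u_{n-1}))$. By (1), (10), and $\|\psi\|\le C\sqrt{\mathcal E}$,
$$\mathcal E\le CG\Big(1+\sum_{k<n}\kappa_k+t^{-1}\|\Xi-z\|_t\Big)+C\sqrt{\mathcal E}\,\|\Xi-z\|_t .$$
The last term is at most $\mathcal E/2+C\|\Xi-z\|_t^2$. Absorb $\mathcal E/2$, take expectations over $A_{n-1}$, and apply Cauchy–Schwarz with (9). Using the upper bound on $\Phi_{n-1}$ in (7), we obtain
$$e_{n-1}\le C_1\sqrt{\Delta_n}\,B_{n-1}+C_1(\zeta^2+1/L),\qquad B_n=\frac1t+\sum_{j\le n}\sqrt{\Delta_j}.$$

Set $y_n=e_n-C_1(\zeta^2+1/L)$. If $y_L\le0$, we are done. Otherwise all $y_n$ with $n\le L$ are positive, and $y_{n-1}\le C_1\sqrt{\Delta_n}B_{n-1}$. It follows that
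$$\log\frac{y_{n-1}}{y_n}\ge\frac{\Delta_n}{y_{n-1}}\ge\frac{\sqrt{\Delta_n}}{C_1B_{n-1}}\ge\frac1{C_1}\log\frac{B_n}{B_{n-1}} .$$
Summation gives $B_L\le t^{-1}(e_0/y_L)^{C_1}$. Some $n\le L$ has $\Delta_n\le e_0/L$, and for this $n$,
$$y_L\le y_{n-1}\le C(t^2L)^{-1/2}y_L^{-C_1}.$$
Thus $y_L\le C(t^2L)^{-1/(2+2C_1)}$. Since $\mathbb E[\mathcal E(u_L)1_{A_L}]\le e_L$, the lemma follows. ∎

### B.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Fix $\varepsilon>0$, and apply Lemmas 2(a) and 3 with $z=0$. The loss is nonincreasing, so $\mathcal E(u_L)\le\varepsilon$ outside $A_L$. For each $t$,
$$\limsup_{L\to\infty}\mathbb E\,\mathcal E(u_L)\le\varepsilon+C_\varepsilon\,\mathbb E\sum_{k\ge1}\omega_k^2\|h_k\|_t^2 .$$
The last term tends to zero with $t$, by (8) and dominated convergence. Hence $\mathcal E(u_L)\to0$ in mean, and almost surely by monotonicity. Then $\Psi_0(u_L)\to0$, and Lemma 2(a), applied to subsequences, gives the distance statement. ∎

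*Proof of Theorem 2.* The stability bound is in Lemma 2(b). If $\mathcal E(z)\le\varepsilon_0$, that lemma allows us to apply Lemma 3 with $\varepsilon=(1+\delta)\mathcal E(z)$. Otherwise, apply Lemmas 2(a) and 3 with comparison function $0$ and $\varepsilon=\varepsilon_0$. In both cases
$$\big(\mathcal E(u_L)-(1+\delta)\mathcal E(z)\big)_+\le\mathcal E(u_L)1_{A_L},$$
and (8) gives $\zeta^2\le\|z\|_t^2+C\rho(t)^2$. ∎

### B.3 Proof of Theorem 3

Hats denote collocation quantities. Consider networks with $\sum|\beta_k|\le C_2L$. By Assumption 4, the integrands defining $\mathcal E$, $M^*R$, and $M^*M$ have Lipschitz constants at most $CL^{2p+1}$. Each of these quantities therefore differs from its collocation version by at most $\eta=CL^{-2}$.

For large $L$, induction shows that the iterates belong to this class and to $K$. Indeed, at such a state Assumption 3 gives $\hat M^*\hat M\ge cI$, so the trial weights are bounded. A window correction satisfies $|\Delta\beta|^2\le(\mathcal E(0)+1)/a_0$. Each round thus increases $\sum|\beta_k|$ by at most a constant that is independent of small $\eta$, and we take this constant as $C_2$. Finally,
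$$\mathcal E(u_n)\le\hat{\mathcal E}(u_n)+\eta\le\hat{\mathcal E}(0)+\eta\le\mathcal E(0)+2\eta ,$$
so $u_n\in K$.

For a candidate $h$ at an iterate $u$, let $s$ and $\hat s$ be the exact and collocation directions. Put $\Gamma=\|Js\|^2$ and $\hat\Gamma=\|\hat J\hat s\|^2$. The normal equations give
$$\|s-\hat s\|+|\Gamma-\hat\Gamma|\le C\eta,\qquad \hat\Gamma\ge c\|\hat s\|^2 .$$
Backtracking terminates because the initial slope is $-2\hat\Gamma$. Its decrease is at least $\alpha\hat\Gamma/2\ge c\|\alpha\hat s\|^2$.

For $\alpha\le\bar\alpha$, (6) shows that the collocation loss decreases by at least $\alpha\hat\Gamma-C\eta$. Thus either $\hat\Gamma\le C\eta$, or backtracking stops at $\alpha\ge\min(\alpha_0,\bar\alpha/2)$. In both cases the decrease is also at least $c|\psi(u)[h]|^2-C\eta$.

The last paragraph of the proof of Lemma 1 now gives (7) for
$$\Phi_n=(1+2\theta_n)\hat{\mathcal E}(u_n)+C_3(L-n+1)\eta,$$
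with $C_3$ large. Lemma 3 applies. Outside $A_L$, monotonicity of $\hat{\mathcal E}$ gives $\mathcal E(u_L)\le\varepsilon+2\eta$. The proof of Theorem 2 therefore carries over, with $2\eta$ absorbed into the right side of (3). ∎

### B.4 Proof of Theorem 4

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $Q\subset\mathbb R^d$ is a convex body, $E\subset Q$ has positive measure, and $P$ is a polynomial of degree at most $k$, then
$$\sup_Q|P|\le(4d|Q|/|E|)^k\sup_E|P|.$$
Fix a cube $Q$, centered at the origin, containing $\Omega$ and all admissible $w$. Let $|P|_1$ be the sum of the absolute values of the monomial coefficients. Expansion in tensor Chebyshev polynomials gives $|P|_1\le C^k\sup_Q|P|$ for $k\ge1$. Consequently,
$$|P|_1\le C^k\sup_E|P|\quad\text{if }|E|\ge c,\qquad |P|_1\le C^k\|P\|_{L^2(\Omega)}. \tag{11}$$
The second bound follows from the first, since $|P|\le C\|P\|_{L^2(\Omega)}$ on half of $\Omega$.

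**Lemma 4.** *Under the hypotheses of Theorem 4, let $k\ge1$. Every node is within $C^k/k!$ of a polynomial of degree at most $k$. Every polynomial $P$ of degree at most $k$ satisfies*
$$\|P\|_t\le C^k(k!\,t+1/k!)\|P\|.$$
*Consequently, $\rho(t)\le C^k(k!\,t+1/k!)$.*

*Proof.* It suffices to treat scalar functions. The Taylor polynomial of $S(x)=\sin(w\cdot x+b)$ of degree $j\ge0$ is
$$S_j(x)=\sum_{|\gamma|\le j}\sin^{(|\gamma|)}(b)\frac{w^\gamma x^\gamma}{\gamma!},\qquad \|S-S_j\|_{C^{q+1}(Q)}\le\frac{(C|w|)^{j+1}}{j!}. \tag{12}$$
We have $\|S\|\ge c|w|$. For small $w$, this follows from (12) and $\|S_1\|_{L^2(\Omega)}\ge c(|\sin b|+|w||\cos b|)$. For the remaining parameters it follows by compactness. Dividing (12) by $\|S\|$ proves the first claim. The case $j=0$, together with $\|h\|=1$, also bounds the normalized nodes in $C^{q+1}(Q)$, as Assumption 4 requires.

Now let $\|\varphi\|^2+t^{-2}G(\varphi)^2\le1$. Since $\|S\|\le C$, Chebyshev's inequality gives $|\langle\varphi,S\rangle|\le Ct$ on a parameter set of $\nu$-measure at least $1/2$. This set has Lebesgue measure at least $c$. Remove thin strips in which $|\sin b|$ or $|\cos b|$ is small. By Fubini's theorem, there is a value of $b$ with $|\sin b|,|\cos b|\ge c$ whose slice has measure at least $c$.

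On that slice, the polynomial $w\mapsto\langle\varphi,S_{2k}\rangle$ is bounded in absolute value by $Ct+C^k/(2k)!$. Applying (11) to its coefficients gives
$$|\langle\varphi,x^\gamma\rangle|\le C^kk!\big(t+1/(2k)!\big)\le C^k(k!\,t+1/k!),\qquad|\gamma|\le k .$$
The bound on $\|P\|_t$ follows from (1) and the second inequality in (11). Combining it with the first claim bounds $\rho(t)$. ∎

*Proof of Theorem 4.* The minimum $\Pi_k$ is attained because the polynomials of degree at most $k$ in $K$ form a nonempty compact set. By Stirling's formula, if $k\sim\tau\ell(L)$ with $\tau>0$, then $k!=L^{\tau+o(1)}$ and $C^k=L^{o(1)}$.

**Lower bound.** For every candidate sequence, (8) gives $\sum_{j\le L}|\beta_j|\le C\sqrt L$. Take $k=\lceil(\frac12+\delta)\ell(L)\rceil$. By Lemma 4, some polynomial $P$ of degree at most $k$ satisfies
$$\|u_L-P\|\le C^k\sqrt L/k!=L^{-\delta+o(1)}.$$
Since $\mathcal E$ is Lipschitz near $K$, we get $\Pi_k\le\mathcal E(u_L)+L^{-\delta/2}$ for large $L$.

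**Upper bound.** For $N=2^j$, take $k=\lfloor(\frac12-\delta)\ell(2N)\rfloor$ and $t=N^{-(1-\delta)/2}$. Let $z\in K$ attain $\Pi_k$. Lemma 4 gives
$$\|z\|_t+\rho(t)\le N^{-\delta/2+o(1)}+N^{-(1/2-\delta)+o(1)},\qquad t^2N=N^\delta .$$
By (3), $\mathbb E(\mathcal E(u_N)-(1+\delta)\Pi_k)_+\le CN^{-c}$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely,
$$\mathcal E(u_N)\le(1+\delta)\Pi_k+N^{-c/2}$$
for all large $j$. Monotonicity of $\mathcal E(u_L)$ and $\Pi_k$ gives (4) for $N\le L\le2N$. Letting $\delta\downarrow0$ along a sequence gives (5).

**Entire extension.** If $\mathcal E(u_L)=O(L^{-\epsilon})$, the lower bound implies $\Pi_k\le e^{-ck\log k}$ for all large $k$. The minimizers $P_k$ satisfy $\|P_k-u^*\|^2\le C\Pi_k$. By (11),
$$|P_{k+1}-P_k|_1\le C^ke^{-ck\log k}.$$
Hence $P_k$ converges locally uniformly on $\mathbb C^d$, and its entire limit restricts to $u^*$. ∎

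### B.5 Proof of Theorem 5

At a correction round $n$, let $v_n$ be the state before correction and $s_n$ the global direction. Assumption 3 gives $\|s_n\|\le C\|J(v_n)s_n\|$, so (6) applies. The proof of Lemma 1 then yields
$$\Phi_{n-1}-\Phi_n\ge c\big(\|v_n-u_{n-1}\|^2+|\psi(u_{n-1})[h_{n,1}]|^2+\|J(v_n)s_n\|^2\big).$$
Summing expectations shows that, almost surely along correction rounds,
$$\|v_n-u_{n-1}\|\to0,\qquad G(\psi(u_{n-1}))\to0,\qquad \|J(v_n)s_n\|\to0.$$
Since $\psi$ is Lipschitz on $K$, also $G(\psi(v_n))\to0$. Since $v_n\in V_n$, the normal equations give
$$\langle\psi(v_n),v_n\rangle=-\langle J(v_n)s_n,J(v_n)v_n\rangle\to0.$$
Thus $\Psi_0(v_n)\to0$. Lemma 2 and monotonicity imply $\mathcal E(u_L)\to0$ and $u_L\to u^*$.

By (6), every sufficiently late correction accepts $\alpha=1$. Compare $s_n$ with $z-v_n$, where $z$ is the projection of $u^*$ onto $V_n$. Taylor's formula and $\|v_n-u^*\|\le C\|R(v_n)\|$ give, for large $n$,
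$$\begin{aligned}\|R(u_n)\|&\le C\operatorname{dist}(u^*,V_n)+C\|R(v_n)\|^2\\&\le C\operatorname{dist}(u^*,V_n)+\tfrac12\|R(u_{n-L_g})\|.\end{aligned}$$
Iterating over the corrections between $L/2$ and $L$, and applying Lemma 2(b), proves the bound. ∎

## C Sufficient Conditions for Assumptions 1–3

**Theorem 6.** *Suppose $R$ is differentiable on $X$, $J$ is Lipschitz on bounded sets, and:*

1. *the sublevel sets of $\mathcal E$ are bounded;*
2. *$v_j\rightharpoonup v$ implies $\|J(v_j)-J(v)\|\to0$;*
3. *every $J(u):X\to Y$ is an isomorphism, and $R$ has at most one zero.*

*Then Assumptions 1–3 hold.*

*Proof.* Take $K=\{\mathcal E\le\mathcal E(0)+1\}$. It contains all states because the loss never increases. The function $u\mapsto\inf_{\|v\|=1}\|J(u)v\|$ is positive and weakly sequentially continuous. It therefore has a positive minimum on a closed ball containing $K$. This gives the lower bound on $J$ and the bound on $M^\dagger$. Surjectivity gives Assumption 2(a).

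If $v_j\rightharpoonup v$, integrating $J$ along segments and using dominated convergence gives $R(v_j)=R(v)+J(v)(v_j-v)+o(1)$ in $Y$. Hence
$$\langle\psi(v_j),v_j-v\rangle=\|J(v)(v_j-v)\|^2+o(1),$$
which proves 2(b). A solution exists by Theorem 1 and is unique by hypothesis. ∎

In the examples below, polynomials are dense in $X_0$. If $g$ is sine, tanh, or sigmoid and $\nu$ has a density, then $\Sigma$ is injective. Indeed, $G(\varphi)=0$ makes the analytic function $(w,b)\mapsto\langle\varphi,g(w\cdot x+b)\rangle$ vanish identically. Differentiating at $w=0$ shows that $\varphi$ annihilates all polynomials.

### C.1 Example: Van der Pol Oscillator

For a fixed input $U$, take $X=H^2(0,5)$ and
$$R(u)=\big(u''-(1-u^2)u'+u-U,\ \ u(0)+\tfrac14,\ \ u'(0)+2\big).$$
If $e$ is the first component, then $(u^2+u'^2)'\le3u'^2+(U+e)^2$. On a sublevel set, Grönwall's inequality bounds $u$ in $C^1$, and the equation then bounds $u''$ in $L^2$.

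The compact embedding $H^2\subset C^1$ gives the Lipschitz property and condition 2. Existence and uniqueness for linear initial value problems, and uniqueness for the nonlinear one, give condition 3. The integrands are polynomial, so they satisfy Assumption 4.

### C.2 Example: Two-dimensional Helmholtz and Bratu

Let $\Omega$ be a square with first Dirichlet eigenvalue $\lambda_1$. Let $f\in C^2$ have bounded $f'$ and $f''$, with $\sup f'<\lambda_1$. For Lipschitz $f_0$, consider
$$R(u)=(\Delta u+f(u)-f_0,\ u|_{\partial\Omega})\in L^2(\Omega)\times L^2(\partial\Omega).$$
On Lipschitz domains, the harmonic extension $H$ maps $L^2(\partial\Omega)$ boundedly into $H^{1/2}(\Omega)$ (Jerison and Kenig, 1995). Let $X$ consist of the functions $u=v+H\phi$ with $v\in H^2\cap H_0^1$ and $\phi\in L^2(\partial\Omega)$, normed by
$$\|u\|^2=\|\Delta u\|_{L^2(\Omega)}^2+\|\phi\|_{L^2(\partial\Omega)}^2.$$
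Then $X$ embeds continuously in $L^4$ and compactly in $L^2$. Polynomials are dense because they are dense in $H^2$ and their traces are dense in $L^2(\partial\Omega)$.

Hölder's inequality gives $\|J(u)-J(\tilde u)\|\le C\|f'(u)-f'(\tilde u)\|_{L^4}$, so $J$ is Lipschitz. Condition 2 follows from the compact embedding and the boundedness of $f'$ and $f''$.

On a sublevel set, $H\phi$ is bounded in $L^2$. Testing the interior residual with $v$ gives
$$\|\nabla v\|_{L^2}^2\le(\sup f')\|v\|_{L^2}^2+C\|v\|_{L^2}.$$
This bounds $v$ in $H^1_0$, and the equation then bounds $\Delta u$ in $L^2$. The same coercivity gives uniqueness and, by the Lax–Milgram theorem, invertibility of $J(u)$. The integrands satisfy Assumption 4.

The Helmholtz benchmark is $f(u)=u$ on $(-1,1)^2$, where $\lambda_1=\pi^2/2$. For Bratu on $(0,1)^2$, take $f_0=0$ and choose $f(u)=e^u$ for $u\le1$, continued with bounded $f''$ and $0\le f'\le e^2<2\pi^2$. The functions $0$ and $x_1(1-x_1)$ are a subsolution and a supersolution. The unique solution therefore takes values in $[0,\frac14]$ and solves the original Bratu equation.

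### C.3 Example: Allen–Cahn

Let $\Omega=O\times(0,1)$, where $O$ is smooth, bounded, and of dimension at most three. Take
$$X=H^1(0,1;L^2(O))\cap L^2(0,1;H^2(O)),$$
which embeds compactly in $L^6(\Omega)$. Let $Z\subset X$ be the subspace with zero initial and lateral values. For data $u_b\in X$ and $\epsilon>0$, set
$$R(u)=\big(u_t-\epsilon\Delta u+5u^3-5u,\ [u-u_b]\big)\in L^2(\Omega)\times X/Z .$$
The estimate $\|J(u)-J(\tilde u)\|\le C\|u+\tilde u\|_{L^6}\|u-\tilde u\|_{L^6}$ gives the Lipschitz property and condition 2.

By maximal regularity, the heat operator together with the quotient map is an isomorphism. The operator $J(u)$ is a compact perturbation of it. Since $15u^2-5\ge-5$, the energy estimate shows that $J(u)$ is injective, and hence invertible. The same estimate gives uniqueness.

On a sublevel set, write $u=v+\tilde u$ with $v\in Z$ and $\tilde u$ bounded in $X$. Test the interior residual with $v^3$. Since $\int_\Omega(v_t-\epsilon\Delta v)v^3\ge0$, Hölder's and Young's inequalities give
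$$\|v\|_{L^6}^6\le C\big(1+\|v\|_{L^6}^4\big).$$
Thus $5u^3-5u$ is bounded in $L^2$, and maximal regularity bounds $u$ in $X$. Theorem 6 applies.
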